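# Short proofs for a packing integer program from two-layer network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raack and Koster showed that a cardinality constrained packing integer program, which models a cut in a two-layer network, is strongly $\mathcal{NP}$-hard for 0-1 weights. We give a shorter proof that needs no gadget and no preprocessing. It also shows that hardness persists with unit capacities and at most three nonzero entries per column of the packing matrix. For packing matrices with three rows and distinct nonzero columns, we give an elementary proof of the complete linear description that they stated without proof, and we extend it to unequal capacities.

Keywords: *packing integer programming, exact cover, total unimodularity*

## 1 Introduction

Consider a 0-1 matrix $A$ with row set $M := \{1,\dots,m\}$, $m \ge 2$, and column set $N := \{1,\dots,n\}$, in which column $i$ is the $i$-th unit vector for every $i \in M$. We identify each column with the subset of $M$ on which it is nonzero and call the size of this subset its *length*. Put $d_j := 1$ if column $j$ has odd length and $d_j := 0$ otherwise. For capacities $b \in \mathbb{Z}_+^m$ and a demand $b_0 \in \mathbb{Z}_+$, Raack and Koster [7] introduced the polytope

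$$P := \operatorname{conv}\{x \in \mathbb{Z}_+^n : dx \ge b_0,\ Ax \le b\}.$$

As in [7], we call $dx \ge b_0$ the *cardinality constraint* and the rows of $Ax \le b$ the *packing constraints*. We write $b(M) := \sum_{i\in M} b_i$.

**Two-layer cuts.** In the application, $M$ is the set of physical links in a cut, and a column lists the links of the cut that a light-path uses. Link $i$ has $b_i$ channels. A light-path connects the two shores precisely when its column has odd length, and $b_0$ such connections are needed to carry the traffic. The full network model can be found in [7].

**Earlier work.** The main complexity result of [7], Theorem 2.2, states that minimizing a linear function with 0-1 coefficients over $P$ is strongly $\mathcal{NP}$-hard. Its proof starts from MAXIMUM INDEPENDENT SET. The graph is first restricted to be connected and to have at least as many edges as nodes, with an appeal to an algorithm for trees. Each node is then encoded by its incident edges, and each node of even degree receives an additional row to make its column odd. Finally, weight is placed on the singleton columns only, so that a solution of weight zero must avoid them.

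We keep this choice of weights, which is due to Raack and Koster, and remove all the steps before it. A family of triples is already a matrix with odd columns, so EXACT COVER BY 3-SETS can be used as it stands. Section 2 gives the resulting proof, which also bounds the column lengths by three.

In Section 3 we prove the complete description for $m=3$ in [7, Theorem 3.9]. It is stated there for equal capacities and a full-dimensional polytope, and its proof is omitted. We are not aware of a published proof. Our argument combines two known ideas. Fixing one linear form to obtain a totally unimodular system underlies the work of Gijswijt [4] and Bader et al. [1]. Distinguishing vertices by whether one of the added inequalities is tight is familiar from proofs of the matching polytope theorem, see Schrijver [8]. No result of [7] is used in either of our proofs.

**Basic tools.** We rely on three textbook facts. Section 2 uses only the first, and Section 3 only the other two.

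- **(F1)** The following problem, EXACT COVER BY 3-SETS, is $\mathcal{NP}$-complete. Given a set $M$ with $3K$ elements, $K \ge 1$, and a family $\mathcal{T}$ of distinct 3-element subsets of $M$, decide whether $\mathcal{T}$ has $K$ pairwise disjoint members. See [3, problem SP2]; it contains Karp's 3-DIMENSIONAL MATCHING [6].
- **(F2)** If $B$ is totally unimodular, then a polytope defined by integer lower or upper bounds on entries of $x$ and of $Bx$ is the convex hull of its integer points [5].
- **(F3)** A $\{0,\pm1\}$-matrix with exactly one $+1$ and one $-1$ in each column is totally unimodular [9, Section 19.3].

## 2 Complexity

The optimization problem associated with $P$ and a weight vector $w \in \mathbb{Z}^n$ is

$$\min\{wx : x \in P\}. \tag{P}$$

**Theorem 2.1.** *Problem* (P) *is strongly $\mathcal{NP}$-hard for weights $w \in \{0,1\}^n$. This holds even if $b_i = 1$ for all $i \in M$ and the columns of $A$ are distinct and have length one or three.*

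*Proof.* Take an instance $(M,\mathcal{T})$ of (F1) with $|M| = 3K$. Let the columns of $A$ be the singletons of $M$, with weight $1$, followed by the triples in $\mathcal{T}$, with weight $0$. Put $b_i := 1$ for all $i\in M$ and $b_0 := K$. The construction takes polynomial time, and no number in it exceeds $m$.

All columns are odd, so the integer points of $P$ are the incidence vectors of the collections of at least $K$ pairwise disjoint columns. The weight of a collection is its number of singletons. Hence the minimum in (P) is zero if and only if $\mathcal{T}$ contains $K$ pairwise disjoint triples. □

These instances also meet the standing convention of [7] that $P$ is full-dimensional. Start with the collection of all singletons. Then either delete one singleton, or replace three singletons by the triple of $\mathcal{T}$ that they form. At least $3K-2 \ge K$ disjoint sets remain, so we obtain $n$ further points of $P$. Their differences from the starting point form a triangular matrix with diagonal entries $\pm 1$.

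## 3 Polyhedral Studies

We now turn to $m=3$. Call a $3\times 3$ matrix a *triangle* if its columns are $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ in some order. The following observation is folklore.

**Lemma 3.1.** *A square 0-1 matrix of order at most three that is not a triangle has determinant $0$ or $\pm1$.*

*Proof.* This is clear for order at most two. For order three, if a column has at most one nonzero entry, expand along it. Otherwise, if a column is $(1,1,1)$, subtract another column from it and expand along the result. In the remaining case every column has exactly two ones. As the matrix is not a triangle, two columns coincide. □

**Complete description for $m=3$.** Let the columns of $A$ be all seven nonempty subsets of $M=\{1,2,3\}$, numbered as in [7]. Let $Q$ be the polytope of all $x \in \mathbb{R}_+^7$ with

$$
\begin{aligned}
x_1+x_2+x_3+x_4 &\ge b_0, &&\qquad(1)\\
x_1+x_4+x_5+x_7 &\le b_1, &&\qquad(2)\\
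x_2+x_4+x_5+x_6 &\le b_2, &&\qquad(3)\\
x_3+x_4+x_6+x_7 &\le b_3, &&\qquad(4)
\end{aligned}
$$

and let $\mathcal{P}^3 := \operatorname{conv}(Q\cap\mathbb{Z}^7)$. Every other instance with three rows and distinct nonzero columns is a face of $\mathcal{P}^3$, obtained by setting some of $x_4,\dots,x_7$ to zero.

Put $p := \lfloor (b(M)-b_0)/2\rfloor$ and $q_i := \lfloor (b(M)-b_i-b_0)/2\rfloor$ for $i \in M$. For equal capacities, the following are inequalities (9)–(12) of [7]:

$$
\begin{aligned}
x_4+x_5+x_6+x_7 &\le p, &&\qquad(5)\\
x_6-x_1 &\le q_1, &&\qquad(6)\\
x_7-x_2 &\le q_2, &&\qquad(7)\\
x_5-x_3 &\le q_3. &&\qquad(8)
\end{aligned}
$$

Relabelling the elements of $M$ permutes (2)–(4) and, in the same way, (6)–(8). We refer to this as symmetry.

**Theorem 3.2.** *For all $b_0,b_1,b_2,b_3 \in \mathbb{Z}_+$, the polytope $\mathcal{P}^3$ is the set of nonnegative solutions of* (1)–(8).

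*Proof.* Let $R$ be the polytope of these solutions. Subtracting (1) from the sum of (2)–(4), and from the sum of (3) and (4), gives

$$
\begin{aligned}
2(x_4+x_5+x_6+x_7) &\le b(M)-b_0, &&\qquad(9)\\
2(x_6-x_1)+(x_1+x_4+x_5+x_7) &\le b_2+b_3-b_0. &&\qquad(10)
\end{aligned}
$$

Thus the integer points of $Q$ satisfy (5) and (6), and by symmetry (7) and (8). This shows $\mathcal{P}^3 \subseteq R$. It remains to prove that every vertex $x^*$ of $R$ lies in $\mathcal{P}^3$.

*Case 1: Inequality* (5) *is tight at $x^*$.* Subtract the equation from each of (2)–(4). The slice of $Q$ on which (5) is tight is then given by $x \ge 0$ and

$$
\begin{gathered}
x_1-x_6 \le b_1-p,\qquad x_2-x_7 \le b_2-p,\qquad x_3-x_5 \le b_3-p,\\
-x_1-x_2-x_3-x_4 \le -b_0,\qquad x_4+x_5+x_6+x_7 = p.
\end{gathered}
$$

Each variable occurs once with coefficient $+1$ and once with coefficient $-1$. By (F3) and (F2), the slice is the convex hull of its integer points. Hence $x^* \in \mathcal{P}^3$.

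*Case 2: One of* (6)–(8) *is tight at $x^*$.* By symmetry we may assume that it is (6). On this slice of $Q$ we substitute $x_6 = x_1+q_1$. The condition $x_6 \ge 0$ becomes the integer bound $x_1 \ge -q_1$. Constraints (1)–(4) keep integer right hand sides, and their matrix in the variables $x_1,x_2,x_3,x_4,x_5,x_7$ is

$$
\begin{pmatrix}
1&1&1&1&0&0\\
1&0&0&1&1&1\\
1&1&0&1&1&0\\
1&0&1&1&0&1
\end{pmatrix}.
$$

The first two rows have the same sum as the last two, so all minors of order four vanish. A triangle submatrix would use both of the first two rows or both of the last two. It would need a column with ones in this pair of rows and a zero in another row, and there is no such column. By Lemma 3.1 the matrix is totally unimodular. By (F2) the slice is the convex hull of its integer points, and again $x^* \in \mathcal{P}^3$.

*Case 3: None of* (5)–(8) *is tight at $x^*$.* Then $x^*$ is a vertex of $Q$. Since (5) is strict, so is (9), and at most three of (1)–(4) are tight. The nonzero entries of $x^*$, if there are any, therefore solve a nonsingular square system of order at most three taken from the tight rows. By Lemma 3.1 and Cramer's rule, $x^*$ is integral unless the matrix of this system is a triangle. Up to symmetry there are two choices for its rows, and each determines the columns.

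- The rows are (2), (3), (4), and the nonzero entries are $x_5^*,x_6^*,x_7^*$. Their sum is $b(M)/2 \ge p$, although (5) is strict.
- The rows are (1), (3), (4), and the nonzero entries are $x_2^*,x_3^*,x_6^*$. Then $x_6^*-x_1^* = (b_2+b_3-b_0)/2 \ge q_1$, although (6) is strict.

Both are contradictions. Thus $x^*$ is integral and belongs to $\mathcal{P}^3$. □

Taking $b_1=b_2=b_3$ gives [7, Theorem 3.9].

## 4 Concluding remarks

The hardness theorem of Raack and Koster follows by appending an identity matrix to an instance of EXACT COVER BY 3-SETS. They observed that (P) is solvable in polynomial time, by the matching theory of Edmonds and Johnson [2], when all columns have length at most two. The length bound in Theorem 2.1 is therefore best possible unless $\mathcal{P}=\mathcal{NP}$.

For three rows, the complete description holds because each added inequality defines a slice of the relaxation with a totally unimodular description, and no fractional vertex of the relaxation satisfies all of them strictly. We have not treated the two general classes of facets in [7].

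## References

[1] J. Bader, R. Hildebrand, R. Weismantel, and R. Zenklusen. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Mathematical Programming*, 169:565–584, 2018. arXiv:1508.02940.

[2] J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, pages 89–92. Gordon and Breach, New York, 1970.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, New York, 1979.

[4] D. Gijswijt. Integer decomposition for polyhedra defined by nearly totally unimodular matrices. *SIAM Journal on Discrete Mathematics*, 19(3):798–806, 2005.

[5] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press, 1956.

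[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, New York, 1972.

[7] C. Raack and A. M. C. A. Koster. A packing integer program arising in two-layer network design. In *Proceedings of the International Network Optimization Conference (INOC 2009)*, Pisa, Italy, 2009.

[8] A. Schrijver. Short proofs on the matching polyhedron. *Journal of Combinatorial Theory, Series B*, 34:104–108, 1983.

[9] A. Schrijver. *Theory of Linear and Integer Programming*. John Wiley & Sons, 1986.
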